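# Learning Curves of Deep Sign Networks: An Effective Dimension Exponential in the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian learning in fully connected networks with $L$ layers of sign neurons, width $N$, one output, independent Gaussian weights and uniform binary inputs. Teacher and student have the same architecture and prior, labels are noiseless, and $N\to\infty$ is taken first. The network has about $(L-1)N^2$ weights, but we prove that it learns as if it had $(2^L-2)N^2$: for every $L\ge2$, the Gibbs error after $\alpha N^2$ examples is asymptotic to $c_0(2^L-2)/\alpha$ as $\alpha\to\infty$, where $c_0\approx0.625$. With $\gamma2^LN^2$ examples and $L\to\infty$, the error converges to the minimizer of an explicit potential, for all but countably many $\gamma$. The mechanism is layerwise convergence. Outside a set of vanishing prior probability, any two networks that disagree on a fraction $\varepsilon$ of the inputs have, up to relabeling, layer-$l$ weights at typical distance $O(\varepsilon^{2^{L-l}})$. No replica or annealed approximation is used.

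---

How many examples does a deep network need in order to generalize? For a single sign neuron with $N$ continuous weights the answer is classical. A random student that fits $P\gg N$ examples errs with probability about $0.625N/P$ [1,2], and the underlying replica formula is now a theorem [3]. Replica calculations for large committee machines give twice this coefficient per weight [4]. General arguments relate the coefficient of $1/P$ to the dimension of the model [5].

Much less is known for deep networks whose width is comparable to the input dimension. With smooth odd activations and $P=o(N^{3/2})$, they are equivalent to generalized linear models [6]. In the regime $P\propto N^2$, a replica theory predicts that learning spreads from early layers to late ones; for three or more hidden layers it assumes an activation without a linear component [7]. The exact rigorous results that we know of in this regime concern one hidden layer with quadratic activation [8]. Random sign networks are known to be exponentially hard in the depth for statistical query algorithms [9], but that is a statement about computation and does not bound the number of examples an ideal learner needs.

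Li and Saad [10] approached the question through function space. They perturbed the weights of a random reference network independently and followed the overlap from layer to layer. They found that low-error functions match the reference best in the early layers, and their annealed learning curve required many examples per weight. Two obstacles separate this picture from the true learning curve. A student fitted to data is not an independent perturbation of its teacher, so its layers might compensate for each other. The annealed approximation is also uncontrolled.

Here we remove both obstacles for Gaussian weights and one output. We derive mean field equations that hold for two typical networks *however they depend on each other*. From them we obtain layerwise convergence, the exact tail of the learning curve at every depth, and the full curve at large depth. The proofs are in the Supplemental Material.

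*Model.*– An input $x=s^0$ is uniform on $\{-1,1\}^N$, and

$$h^l=\frac{W^ls^{l-1}}{\sqrt N},\qquad s^l=\operatorname{sgn}h^l,\qquad l=1,\dots,L. \tag{1}$$

The matrices $W^1,\dots,W^{L-1}$ are $N\times N$, $W^L$ is one row, and the label is $y=s^L$. Under the prior, all weights are independent standard Gaussians. We write $\varepsilon(W,W')$ for the fraction of inputs on which two networks give different labels. A *relabeling* permutes hidden neurons within layers and reverses the incoming and outgoing weights of some of them. It leaves the function unchanged.

A teacher drawn from the prior labels $P$ independent inputs. Let $\Omega_P$ be the prior probability of the networks that fit these data. Then $I_P=-\mathbb E\log\Omega_P$ is the information that the labels carry about the teacher. The Gibbs error $\varepsilon_P$ is the mean disagreement between the teacher and a sample from the posterior. The Bayes error $\varepsilon^{\rm B}_P$ is the least mean error of any learning rule. We put

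$$d_L=2^L-2.$$

*Layerwise convergence.*– Moving the fields of a layer by $\theta$ flips a fraction of order $\theta$ of its neurons, which moves the next fields by order $\sqrt\theta$. For independent perturbations this can be read off from the recursion of Ref. [10]. Our first result says that no typical network escapes this amplification.

**Theorem 1.** *Fix $L\ge2$.*

*(a) There are sets $\mathcal G_N$, with prior probability tending to one, such that for all $W,W'\in\mathcal G_N$, after a relabeling of $W'$, the rows of every layer $l<L$ satisfy*

$$\Bigg[\frac1N\sum_{i=1}^N\bigg(\frac{\|W^l_i-W'^l_i\|}{\sqrt N}\bigg)^{1/4}\Bigg]^4\le C_L\,\varepsilon(W,W')^{2^{L-l}}+o(1). \tag{2}$$

*(b) Fix $0<\varepsilon\le1/2$. Let $\Omega(\varepsilon)$ be the prior probability of all networks, typical or not, whose disagreement with the teacher is at most $\varepsilon$. With probability tending to one,*

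$$\big|N^{-2}\log\Omega(\varepsilon)-d_L\log\varepsilon\big|\le C_L. \tag{3}$$

The fractional moment in Eq. (2) is there because a neuron with a very small output weight is only weakly constrained. Layer $l$ contributes $2^{L-l}N^2$ to the dimension in Eq. (3), so the first layer alone accounts for more than half of it.

*Learning curve at fixed depth.*– Let $\mathsf H(m)$ be the entropy, in nats, of a $\pm1$ variable with mean $m$. Let $z$ be standard Gaussian, with distribution function $\Phi$. For $0\le\varepsilon\le1/2$ define

$$m_\varepsilon=2\Phi\Big(z\sqrt{\tfrac{\cos\pi\varepsilon}{1-\cos\pi\varepsilon}}\Big)-1,\qquad G(\varepsilon)=\mathbb E\,\mathsf H(m_\varepsilon), \tag{4}$$

with $m_0=\operatorname{sgn}z$. Rescaling $z$ gives the perceptron constant

$$c_0=\lim_{\varepsilon\to0}\frac{\varepsilon}{G(\varepsilon)}=\frac{2}{\sqrt\pi\int\mathsf H(2\Phi(z)-1)\,dz}\approx0.625 .$$

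**Theorem 2.** *Fix $L\ge2$ and let $P=\lfloor\alpha N^2\rfloor$. As $N\to\infty$ and then $\alpha\to\infty$,*

$$\alpha\,\varepsilon_P\to c_0\,(2^L-2),\qquad \alpha\,\varepsilon^{\rm B}_P\to\frac{c_0}{\sqrt2}\,(2^L-2). \tag{5}$$

An iterated limit of this kind means that the $\limsup$ over $N$ of the absolute difference tends to zero. For $L=2$ the Gibbs coefficient is about $1.25$, the value found by replicas for committee machines [4]. For $L=4$ it is about $8.7$, and for $L=10$ about $640$.

*Learning curve at large depth.*– Reversing the overlap recursion of Ref. [10] gives the map $\tau(\varepsilon)=\sin^2(\pi\varepsilon/2)$. Its iterates define

$$U(\varepsilon)=\lim_{k\to\infty}2^{-k}\log\frac1{\tau^{\circ k}(\varepsilon)}. \tag{6}$$

This function decreases continuously from $+\infty$ to $0$ on $(0,1/2]$.

**Theorem 3.** *Fix $\gamma>0$ and let $P=\lfloor\gamma2^LN^2\rfloor$. As $N\to\infty$ and then $L\to\infty$,*

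$$\frac{I_P}{2^LN^2}\to\min_{0<\varepsilon\le1/2}\big[U(\varepsilon)+\gamma\,G(\varepsilon)\big]. \tag{7}$$

*The minimizer $\varepsilon_*(\gamma)$ is unique for all but countably many $\gamma$. Whenever it is unique,*

$$\varepsilon_P\to\varepsilon_*(\gamma),\qquad\varepsilon_P^{\rm B}\to\frac1\pi\arccos\sqrt{\cos\pi\varepsilon_*(\gamma)} . \tag{8}$$

The first term in Eq. (7) is the cost of specifying each layer $l$ to precision $\exp[-2^{L-l}U(\varepsilon)]$. The second is the entropy that then remains in the labels. Every minimizer satisfies $\varepsilon_*\sim c_0/\gamma$ at large $\gamma$. At small $\gamma$,

$$\tfrac12-\varepsilon_*\asymp\gamma^{\log(\pi/2)/\log(4/\pi)},$$

with exponent about $1.87$. In particular, in this limit no learning rule beats guessing by a fixed margin with $o(2^L)N^2$ examples.

To summarize, the number of examples needed to learn a typical wide sign network with Gaussian weights grows as $2^LN^2$, although the number of weights grows only linearly with $L$. This agrees with the $O(LN^2\log(LN))$ bound on the Vapnik–Chervonenkis dimension [11], because $N$ tends to infinity first. For the same reason the exponential law cannot continue to all depths at fixed width. Our results assume unlimited computation, and they do not give the learning curve when both $L$ and $\alpha$ are finite.

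---

# Supplemental Material

The symbol $o(1)$ refers to $N\to\infty$ at fixed $L$, and "w.h.p." means with probability $1-o(1)$. A subscript, as in $o_L(1)$, marks an error that vanishes in a later limit. The constants $C$ are absolute, while $C_L$ and $c_L$ depend only on $L$. Norms are operator norms for matrices and $L^2$ norms over the input for fields. Shannon entropy is denoted by $S$.

Put $w^l=W^l/\sqrt N$ and $A^{lk}=w^l\cdots w^{k+1}$ for $0\le k<l\le L$. We use standard concentration inequalities from Ref. [12].

## A. Regular Networks and Cells

**Lemma 1.** *The following hold w.h.p.*

*(R1) $\|w^l\|\le3$. All entries of $A^{lk}$ and of $A^{lk}(A^{mk})^T-\delta_{lm}I$ have modulus at most $N^{-1/2}\log N$.*

*(R2) For $l,m<L$, uniformly over $N\times N$ matrices $Q$ with absolute row and column sums at most 2,*

$$\sum_{i,j}\Big|\big(A^{lk}Q(A^{mn})^T\big)_{ij}-\delta_{ij}\delta_{lm}\delta_{kn}\frac{\operatorname{tr}Q}N\Big|^3=o(N).$$

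*(R3) $N\sum_j(A^{Lk}_j)^4\le C^L$ and $N^{-1}\sum_j|W^L_j|^{-2/3}\le C$.*

*Proof.* The norm bound is standard. Fix a deterministic $Q$ of bounded norm, and consider entry $(i,j)$ of $A^{lk}Q(A^{mn})^T$ with $l\ge m$. Condition on everything except row $i$ of $w^l$. Unless $(l,i)=(m,j)$, the entry is a centered Gaussian of variance $O(1/N)$. Otherwise, the Hanson–Wright inequality puts it within $O(\sqrt{\log N/N})$ of the normalized trace of the product with $w^l$ removed from both sides.

Repeating this step ends at $\operatorname{tr}Q/N$ if $k=n$. If $k\ne n$, it ends at a product with random factors on only one side of $Q$, whose entries are again small. This proves (R1). It also shows that for fixed $Q$ the sum in (R2) is $O(\sqrt N\log^3N)$ w.h.p.

On the set where all $\|w^l\|\le3$, the cube root of that sum is $C_LN^{-1/2}$-Lipschitz in the weights $W$. Apply Gaussian concentration to a Lipschitz extension. On this set, a value above $\delta N^{1/3}$ then has probability at most $\exp(-c_L\delta^2N^{5/3})$.

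Now round the entries of a general $Q$ toward zero to multiples of $\delta$. There are only $\exp[O(\delta^{-1}N\log N)]$ rounded matrices, so a union bound covers them all. The remainder has bounded operator norm and squared Frobenius norm at most $2\delta N$, so it contributes at most $C_L\delta N$ to the sum. Letting $\delta\to0$ slowly proves (R2).

The first part of (R3) follows from Gaussian concentration of the $\ell^4$ norm as a function of $W^L$. The second is the law of large numbers. ∎

Given meshes $t_1,\dots,t_{L-1}\le1$, the *cell* of a network records, for each weight of layer $l$, the interval of the grid $t_l\mathbb Z$ that contains it. The output layer always has mesh $1/N$. The entropy of the cell is

$$N^2\sum_{l<L}\Big[\log\frac1{t_l}+\frac12\log2\pi e+e(t_l)\Big]+o(N^2), \tag{S1}$$

where $e(t)$ is bounded and vanishes as $t\to0$.

Suppose that two networks each have the prior law and lie in the same cell. Then, whatever their joint law,

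$$\|w^l-w'^l\|\le Ct_l\quad(l<L),\qquad\|w^L-w'^L\|=o(1)\qquad\text{w.h.p.} \tag{S2}$$

Indeed, each $W^l$ differs from its conditional mean given the cell by a matrix with independent centered entries bounded by $t_l$.

## B. Mean Field Equations for Two Dependent Networks

We replace each network by a polynomial proxy, in the spirit of the shadow networks of Ref. [13]. Splitting a layer into a linear part and a nearly white remainder is familiar from Gaussian equivalence for one network [14]. The point here is uniformity over pairs of networks.

### 1. The proxy network

Write $x=\operatorname{sgn}g$ with $g$ a standard Gaussian vector. Put $\kappa^2=2/\pi$, $\chi^2=1-\kappa^2$ and $T(\rho)=\frac2\pi\arcsin\rho$. The Hermite expansion of the sign function is

$$\operatorname{sgn}z=\kappa z+\chi\sum_{p\ge3\text{ odd}}k_p\frac{\mathrm{He}_p(z)}{\sqrt{p!}},\qquad K(\rho):=\sum_pk_p^2\rho^p=\frac{T(\rho)-\kappa^2\rho}{\chi^2}.$$

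Fix a cutoff $M$. Discard the terms with $p>M$ and rescale the remaining $k_p$ so that $\sum k_p^2=1$. Call the resulting kernel $K_M$.

We use multiple Wiener integrals $\mathcal I(X)$ of tensors $X$, with the following facts [15].

- The Wick product is $\mathcal I(X)\diamond\mathcal I(Y)=\mathcal I(X\otimes Y)$.
- The ordinary product $\mathcal I(X)\mathcal I(Y)$ is the sum, over partial matchings of the legs of $X$ with those of $Y$, of the integrals of the contracted tensors. Its mean is the sum over complete matchings.
- For polynomials of bounded degree, all $L^q$ norms with $2\le q<\infty$ are equivalent.

Define $\tilde h^0=g$ and

$$\xi^l_i=\sum_pk_p\frac{(\tilde h^l_i)^{\diamond p}}{\sqrt{p!}},\qquad\tilde s^l=\kappa\tilde h^l+\chi\xi^l,\qquad\tilde h^{l+1}=w^{l+1}\tilde s^l .$$

For a neuron $\mu=(l,i)$ with $l\ge1$, unrolling the linear parts gives

$$\tilde h_\mu=a_\mu\cdot(\tilde s^0,\xi^1,\dots,\xi^{L-1}).$$

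Block $k<l$ of $a_\mu$ is $\sqrt{\lambda_{lk}}$ times row $i$ of $A^{lk}$, and the other blocks vanish. Here $\lambda_{l0}=\kappa^{2(l-1)}$ and $\lambda_{lk}=\chi^2\kappa^{2(l-1-k)}$ for $k\ge1$. These numbers sum to one, so (R1) gives $a_\mu\cdot a_\nu=\delta_{\mu\nu}+o(1)$.

### 2. Tree tensors

In this subsection, $\lesssim$ hides powers of $\log N$ and constants depending on $L$ and $M$.

A *tree tensor* is built on a rooted tree in which every internal vertex has an odd number, at least three, of children. Internal vertices carry summation indices and leaves carry free indices, all in $\{1,\dots,N\}$. Each edge carries a matrix of bounded norm, and the root carries a vector $b$ of bounded norm. The entries of $b$, and of the matrices joining two internal vertices, are $\lesssim N^{-1/2}$.

Tree tensors have bounded Frobenius norm, since copying an index is an isometry. Under (R1), each $\tilde h_\mu$ is a linear form in $g$ plus a bounded number of integrals of tree tensors.

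Color the leaves $+$ and $-$, using both colors. The corresponding *flattening* is the matrix whose rows are indexed by the $+$ leaves and whose columns are indexed by the $-$ leaves. Call the coloring a *split* if, at some internal vertex, every branch is monochromatic. The branch toward the root counts as one of the branches. Recognizing a tree from its flattenings is an idea from algebraic phylogenetics [16].

**Lemma 2.** *(a) Every flattening of a tree tensor has norm $\lesssim N^{-1/2}$. If the coloring is not a split, the norm is $\lesssim N^{-1}$.*

*(b) If the root branches of two tree tensors $X,Y$ on the same leaves give different partitions of the leaves, then $|\langle X,Y\rangle|\lesssim N^{-1/2}$.*

*Proof.* (a) Fixing the index $i$ of an internal vertex $v$ turns its subtree into a tensor $V_i$. The map $e_i\mapsto V_i$ has bounded norm. If the subtree has both colors, regard $V_i$ as a matrix. Let $\|V\|_+$ and $\|V\|_-$ be the norms of the $V_i$ stacked vertically and horizontally, and put

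$$\|V\|_*=\sup_{|b_i|\le N^{-1/2}}\Big\|\sum_ib_iV_i\Big\|\le\|V\|_\pm .$$

We show by induction that $\|V\|_\pm\lesssim1$ and $\|V\|_*\lesssim N^{-1/2}$, and that each bound gains a further factor $N^{-1/2}$ unless the coloring is a split. For $\|V\|_\pm$, the coloring is that of the subtree with an extra leaf of color $\pm$ attached to $v$.

Suppose that $k$ children of $v$ have both colors. Such a child, with family $V'$ and edge matrix $B$, contributes the factor $F_i=\sum_aB_{ia}V'_a$. It satisfies

$$\|F\|_\pm\lesssim\|V'\|_\pm,\qquad\max_i\|F_i\|\lesssim\|V'\|_*\lesssim N^{-1/2}.$$

Let $D_i$ be the tensor product of these $k$ factors. Then $\max_i\|D_i\|\lesssim N^{-k/2}$. If $k\ge1$, let all factors but one act block diagonally in $i$. This gives $\|D\|_\pm\lesssim N^{-(k-1)/2}\|V'\|_\pm$.

A monochromatic child is a bounded map applied to a copy of $i$. For an upper bound, we may replace it by that copy, placed among the row or column indices according to its color. There are three cases.

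- Monochromatic children of both colors occur. All three matrices become block diagonal, so $\|V\|_\pm\lesssim N^{-k/2}$ and $\|V\|_*\lesssim N^{-(k+1)/2}$. If $k=0$, the coloring is a split.
- Monochromatic children of just one color occur, say $+$. Then $k\ge1$, and $\|V\|_-\lesssim N^{-k/2}$, $\|V\|_+\lesssim\|D\|_+$, $\|V\|_*\lesssim N^{-1/2}\|D\|_+$. The last two bounds have the extra factor unless $k=1$ and the child's coloring, with an extra $+$ leaf, is a split. In that event the coloring at $v$ is a split too.
- No child is monochromatic. Then $k\ge3$, and all three norms are $\lesssim N^{-1}$.

This completes the induction. The bound on $\|V\|_*$ at the root is (a).

(b) The flattening along a split has rank at most $N$, as one sees by fixing the index of its vertex. Its nuclear norm is therefore $O(\sqrt N)$. If a coloring is a split of one tree but not of the other, (a) gives the result. It remains to show that trees with the same splits have the same root partition.

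Take leaves from three different root branches of $X$, and let $v$ be their median in $Y$. Suppose a branch at $v$ meets two root branches of $X$. Its complement also meets two, because it contains two of the chosen leaves. We can then color the root branches of $X$ so that both this branch and its complement have both colors. The result is a split of $X$. It is not a split of $Y$, since in a split every edge has a monochromatic side. This contradiction shows that the partition at $v$ refines the root partition of $X$.

By the same argument, the partition at some vertex $v'$ of $X$ refines the partition at $v$. The vertex $v'$ must be the root, since otherwise its branch toward the root would contain two root branches. The two partitions are therefore equal, and $v$ has an odd number of branches. Only the root of $Y$ has this property. ∎

### 3. Gaussian fields

Let $h$ be a fixed linear combination of proxy fields from a bounded number of networks satisfying (R1). Expand $h\cdot h^{\diamond p}$ by the product formula.

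A contraction of two tensors along a nonempty set of legs has norm $o(1)$ unless it uses all legs of both. Indeed, its norm is at most the norm of a flattening of one tensor times the Frobenius norm of the other, and Lemma 2(a) applies. Hence

$$h\cdot h^{\diamond p}=h^{\diamond(p+1)}+p\,\|h\|^2h^{\diamond(p-1)}+o(1)\quad\text{in }L^2 .$$

This is the Hermite recursion. So $h^{\diamond p}$ equals, up to $o(1)$, the Hermite polynomial of $h$ for variance $\|h\|^2$. Wick powers are centered, so the moments of $h$ are asymptotically Gaussian. The proxy fields are therefore asymptotically jointly Gaussian, uniformly over such networks. This is the mechanism behind the fourth moment theorem [15].

### 4. The pair equations

Take two networks satisfying (R1), and put $R_{\mu\nu}=\mathbb E_g\tilde h_\mu\tilde h'_\nu$. At fixed $M$, the matrix $R$ has bounded norm.

Let $b$ and $b'$ be blocks of coefficient vectors of the two networks. In the mean of $[b\cdot(\tilde h^k)^{\diamond p}]\,[b'\cdot(\tilde h'^n)^{\diamond p'}]$, Lemma 2(b) leaves only the matchings that send root branches to root branches. Their sum is exactly

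$$\delta_{pp'}\,p!\sum_{i,j}b_ib'_jR_{(k,i)(n,j)}^p .$$

The input features $\tilde s^0$ are common to both networks and orthonormal. Their cross terms with the hidden $\xi$ are negligible: $g$ is orthogonal to every $\xi$, and $|\mathbb E_g\,g_i\tilde h_\nu|\lesssim N^{-1/2}$ enters at least cubically. Therefore

$$R_{\mu\nu}=a_\mu^TQa'_\nu+E_{\mu\nu},\qquad Q=I_N\oplus\big(K_M(R_{\mu\nu})\big)_{\mu,\nu\text{ hidden}}, \tag{S3}$$

where $\max|E_{\mu\nu}|=o(1)$. Since $E$ has bounded norm, also $\sum|E_{\mu\nu}|^3=o(N)$.

Apply Eq. (S3) with $W'=W$, by induction on the layer. If $R-I$ has entries $o(1)$ in the lower layers, then $Q-I$ has absolute row sums $o(1)$ there, so $R_{\mu\nu}=a_\mu\cdot a_\nu+o(1)$ in the next layer. Thus the proxy fields of one network are orthonormal up to entrywise errors $o(1)$.

Return to two networks and define

$$\theta_\mu=\|\tilde h_\mu-\tilde h'_\mu\| .$$

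A row of $R$ has boundedly many entries of modulus above $\delta$. By Bessel's inequality, their squares sum to at most $1+o(1)$. The other entries contribute $O(\delta)$ to $\sum_\nu|R_{\mu\nu}|^3$. Since $|K_M(\rho)|\le|\rho|^3$ on $[-1,1]$, we get, for hidden $\mu$,

$$\sum_\nu|Q_{\mu\nu}|\le\max_{\nu\text{ hidden}}|R_{\mu\nu}|+o(1),\qquad\sum_{\nu\ne\mu}|Q_{\mu\nu}|\le\theta_\mu^3+o(1). \tag{S4}$$

The same bounds hold for columns.

### 5. Removing the cutoff

Let $e_M\to0$ be the squared Gaussian $L^2$ error of the truncated sign function. Put $D_l=N^{-1}\sum_i\|s^l_i-\tilde s^l_i\|^2$, so that $D_0=e_M$. Given the layers up to $l$, the mean of $\|h_i^{l+1}-\tilde h_i^{l+1}\|^2$ is $D_l$. By Section B.3, on the event (R1),

$$\|\tilde s_\mu-\operatorname{sgn}\tilde h_\mu\|^2=e_M+o(1),\qquad\|s_\mu-\operatorname{sgn}\tilde h_\mu\|^2\le C\|h_\mu-\tilde h_\mu\|^{2/3}+o(1).$$

Induction and Markov's inequality show that $\|h^L-\tilde h^L\|\to0$ in probability as $N\to\infty$ and then $M\to\infty$.

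We now let $M$ grow with $N$, so slowly that all the $o(1)$ estimates above remain valid. A network is *regular* if it satisfies (R1)–(R3) and $\|h^L-\tilde h^L\|=o(1)$, with fixed sufficiently slow rates. The regular networks form the set $\mathcal G_N$. It is invariant under relabeling and has probability $1-o(1)$.

The true output fields of regular networks are asymptotically jointly Gaussian with unit variances. Also $K_M\to K$ uniformly. Thus, for two regular networks,

$$1-2\varepsilon(W,W')=T(1-\theta_{\rm out}^2/2)+o(1),\qquad\chi^2(1-Q_{\mu\mu})=\kappa^2\theta_\mu+O(\theta_\mu^2)+o(1). \tag{S5}$$

In particular, $2\varepsilon-o(1)\le\theta_{\rm out}\le\pi\varepsilon+o(1)$.

## C. Layerwise Convergence

### 1. Propagation of distances

Let $W,W'$ be regular, and let $\bar\theta_l$ be the average of $\theta_\mu$ over layer $l$. Equation (S3) gives

$$\theta_\mu^2=\|a_\mu-a'_\mu\|^2+2a_\mu^T(I-Q)a'_\mu+o(1). \tag{S6}$$

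By Eqs. (S4) and (S5), the middle term has modulus at most

$$C\sum_{\nu\text{ hidden}}(a_{\mu\nu}^2+a'^2_{\mu\nu})\,\theta_\nu+o(1).$$

This has two consequences. First, let $t\le1$ and $t_l=t^{2^{L-l}}$. Induction on $l$ shows that

$$\|w^l-w'^l\|\le Ct_l\ \text{ for all }l\quad\Longrightarrow\quad\theta_{(l,i)}\le C^Lt_l+o(1)\ \text{ for all }l,i. \tag{S7}$$

Second, the top block of $a_\mu-a'_\mu$ has norm at least $\chi\|w^l_i-w'^l_i\|$. So for $l<L$ there are numbers $e_i$ with

$$\chi\|w_i^l-w_i'^l\|\le\theta_{(l,i)}+e_i,\qquad\frac1N\sum_ie_i^2\le C^L\sum_{k<l}\bar\theta_k+o(1). \tag{S8}$$

For a lower bound on $\theta_\mu$, use $2|a^TQa'|\le\sum_{\nu,\nu'}|Q_{\nu\nu'}|(a_\nu^2+a_{\nu'}'^2)$. It yields

$$\theta_\mu^2\ge\sum_\nu a_{\mu\nu}^2\Big(1-\sum_{\nu'}|Q_{\nu\nu'}|\Big)-o(1).$$

Every bracket is at least $-o(1)$. If the bracket is at least $b\,\theta_\nu-o(1)$ throughout layer $l$, then

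$$\theta_{(l+1,i)}^2\ge b\chi^2\sum_j(w^{l+1}_{ij})^2\,\theta_{(l,j)}-o(1). \tag{S9}$$

For $l+1<L$, property (R2) with a diagonal matrix shows that the last sum is $\bar\theta_l+o(1)$ for all but $o(N)$ values of $i$.

### 2. Proof of Theorem 1(a)

Call two hidden neurons *matched* if $\|\tilde h_\mu\pm\tilde h'_\nu\|<c_L$ for one of the signs, where $c_L$ is small. By near orthonormality, a neuron has at most one match. The part of $\tilde h_{(l,i)}$ that is linear in $g$ has norm $\kappa^l+o(1)$, so matched neurons belong to the same layer. Relabel $W'$ so that matched neurons have the same index and sign.

For a matched neuron, the bracket above is at least $\theta_\nu-o(1)$, by Eq. (S5), the second bound in Eq. (S4), and $\kappa^2/\chi^2>1$. For an unmatched neuron, it is bounded below by a positive constant, by the first bound in Eq. (S4). So Eq. (S9) holds in every layer, with $b$ depending only on $L$.

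Write $\varepsilon=\varepsilon(W,W')$ and omit the $o(1)$ terms. At the output, Eq. (S9) gives $\sum_j(w^L_j)^2\theta_{(L-1,j)}\le C_L\varepsilon^2$. Hölder's inequality and (R3) turn this into

$$\frac1N\sum_j\theta_{(L-1,j)}^{1/4}\le C_L\,\varepsilon^{1/2}.$$

For $l\le L-2$, Eq. (S9) gives $\bar\theta_l^{1/8}\le C_LN^{-1}\sum_i\theta_{(l+1,i)}^{1/4}$. Descending through the layers, we obtain $\bar\theta_l\le C_L\varepsilon^{2^{L-l}}$ for $l\le L-2$. Equation (S8) now yields Eq. (2). ∎

### 3. Proof of Theorem 1(b)

Take the teacher's cell with meshes $t^{2^{L-l}}$, where $t=c_L\varepsilon$. By Eq. (S1) and the law of large numbers, its prior mass is at least $(c_L\varepsilon^{d_L})^{N^2}$ w.h.p. By Eqs. (S2) and (S7), w.h.p. at least half of this mass has disagreement at most $\varepsilon$ with the teacher. This is the lower bound.

For the upper bound, fix an arbitrary network $V$. Any two regular networks within $\varepsilon$ of $V$ are within $2\varepsilon$ of each other. Fix one of them. Up to $e^{o(N^2)}$ relabelings, the row differences of all the others satisfy

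$$\sum_i(\|\Delta w_i^l\|/t_l)^{1/4}\le C_LN,\qquad t_l=\varepsilon^{2^{L-l}}.$$

A ball of radius $s$ has prior probability at most $(Cs)^N$ for one row. Summing over shells gives $\mathbb E\exp[-N(\|\Delta w_i^l\|/t_l)^{1/4}]\le(Ct_l)^N$. By the exponential Markov inequality, the regular networks within $\varepsilon$ of $V$ have prior probability at most $(C_L\varepsilon^{d_L})^{N^2}$.

Integrating over $V$ gives the same bound for $\mathbb E[\Omega(\varepsilon);W\in\mathcal G_N]$. Markov's inequality finishes the proof. ∎

## D. From Overlaps to Predictions

Let $\mathcal F$ be any information about the teacher, and let $x$ be a fresh input. Put $m=\mathbb E[y\mid x,\mathcal F]$. The Gibbs error, Bayes error and predictive entropy given $\mathcal F$ are the means of

$$\tfrac12(1-m^2),\qquad\tfrac12(1-|m|),\qquad\mathsf H(m).$$

For $m=m_\varepsilon$, these means are $\varepsilon$, $\pi^{-1}\arccos\sqrt{\cos\pi\varepsilon}$ and $G(\varepsilon)$.

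Let $W'$ be a conditionally independent copy of the teacher $W$ given $\mathcal F$. It has the prior as its marginal law, so it is regular w.h.p.

**Lemma 3.** *Let $\bar\varepsilon\in[0,1/2]$ be $\mathcal F$-measurable, and let $\varphi$ be continuous and convex on $[-1,1]$. If $\varepsilon(W,W')\ge\bar\varepsilon-o(1)$ w.h.p., then $\mathbb E\varphi(m)\le\mathbb E\varphi(m_{\bar\varepsilon})+o(1)$. If $\varepsilon(W,W')\le\bar\varepsilon+o(1)$ w.h.p., then $\mathbb E\varphi(m)\ge\mathbb E\varphi(m_{\bar\varepsilon})-o(1)$.*

*Proof.* The average label of $n$ conditionally independent copies approximates $m$ within $n^{-1/2}$ in $L^2$. Their output fields are asymptotically jointly Gaussian, with correlations $\cos\pi\varepsilon(W^a,W^b)+o(1)$.

The function $\varphi(n^{-1}\sum_a\operatorname{sgn}h_a)$ is supermodular. By the supermodular form of Slepian's inequality [17], the mean of a bounded supermodular function of a centered Gaussian vector does not decrease when covariances increase at fixed variances. Compare with the vector whose correlations all equal $\cos\pi\bar\varepsilon$. Its average sign tends to $m_{\bar\varepsilon}$. Let $N\to\infty$ and then $n\to\infty$. ∎

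The next lemma uses the pinning idea of Ref. [18].

**Lemma 4.** *Suppose that adding one fresh example to $\mathcal F$ lowers the predictive entropy by $o(1)$. Put $\bar\varepsilon=\mathbb E[\varepsilon(W,W')\mid\mathcal F]$. Then $\mathbb E\varphi(m)=\mathbb E\varphi(m_{\bar\varepsilon})+o(1)$ for every continuous convex or concave $\varphi$.*

*Proof.* The entropy drop is the conditional mutual information between the labels $y,\tilde y$ of two fresh inputs. With brackets denoting the average given $\mathcal F$,

$$\operatorname{Var}\big(1-2\varepsilon(W,W')\mid\mathcal F\big)=\mathbb E_{x,\tilde x}\big[\langle y\tilde y\rangle^2-\langle y\rangle^2\langle\tilde y\rangle^2\big].$$

The mean of the right side is $o(1)$ by Pinsker's inequality. Both parts of Lemma 3 therefore apply. ∎

Finally, $\mathsf H''\le-1$. Consequently

$$-\|\varphi''\|_\infty\,\mathsf H\pm\varphi\quad\text{is convex for every }\varphi\in C^2[-1,1]. \tag{S10}$$

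We also use repeatedly that $I_P$ is the entropy of the labels given the inputs. Its increments are the predictive entropies, which decrease with $P$. The same concavity holds after conditioning on any function of the teacher.

## E. The Learning Curve at Fixed Depth

Write $d=d_L$, and let $\mathcal D_P$ be the data. Let $Z_t$ be the teacher's cell with meshes $t_l=t^{2^{L-l}}$. Let $J_t(P)$ be the entropy of the labels given the inputs and $Z_t$. Then

$$I_P=S(Z_t)-S(Z_t\mid\mathcal D_P)+J_t(P). \tag{S11}$$

We show that the middle term is small and that the last is scale invariant. This is a high-dimensional version of the scaling argument of Amari [5].

### 1. The data determine the cell

There is a bounded increasing function $\omega$ on $[0,1]$, depending on $L$ and with $\omega(0+)=0$, such that for fixed $t\le1$

$$S(Z_t\mid\mathcal D_P)\le N^2\big[\omega(\varepsilon_P/t)+o(1)\big]\qquad\text{if }\varepsilon_P\le t. \tag{S12}$$

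To prove this, draw $W'$ from the posterior, so that $S(Z_t\mid\mathcal D_P)\le S(Z_t\mid W')$. We describe $Z_t$ by the relabeling of Theorem 1(a), the output cell, and the integer differences between the grid indices of corresponding hidden-layer weights. The first two items cost $o(N^2)$.

Put $\beta=2^{-L}$. By Eq. (2) and Jensen's inequality, the mean of $(|W^l_{ij}-W'^l_{ij}|/t_l)^\beta$, averaged over $i$ and $j$, is at most $C_L(\varepsilon_P/t)^\beta+o(1)$. Irregular pairs contribute $o(1)$, since second moments are bounded.

A teacher weight lies within $\delta t_l$ of the grid with probability at most $C\delta$. Hence the averaged $\beta$th absolute moment of the integer differences is at most

$$C\delta+C_L\delta^{-\beta}(\varepsilon_P/t)^\beta+o(1)$$

for every $\delta\le1$. The largest entropy of an integer variable, given a bound on this moment, is finite, concave in the bound, and vanishes with it. Subadditivity of entropy proves Eq. (S12).

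### 2. The order of the error

By Eqs. (S2) and (S7) and Lemma 3, $J_t(P)\le P[C_Lt+o(1)]$. Pass to any subsequence of widths along which $I_P/N^2\to i(\alpha)$ and $\varepsilon_P\to e(\alpha)$ for all $\alpha$. Such subsequences exist by monotonicity. Taking $t=1/\alpha$ in Eq. (S11) gives

$$i(\alpha)\le d\log\alpha+C_L\qquad(\alpha\ge1).$$

Letting $t$ decrease to $e(\alpha)$ in Eqs. (S11) and (S12) gives $i(\alpha)\ge d\log[1/e(\alpha)]-C_L$. Also $i'(\alpha)\ge e(\alpha)$ almost everywhere, because $\mathsf H(m)\ge(1-m^2)/2$. Thus the derivative of $\exp[i(\alpha)/d]$ is at least $c_L$, and $i(\alpha)\ge d\log\alpha-C_L$.

Concavity now yields $e(\alpha)\le2[i(\alpha)-i(\alpha/2)]/\alpha\le C_L/\alpha$. The constants do not depend on the subsequence, so

$$\varepsilon_P\le C_L/\alpha+o(1). \tag{S13}$$

### 3. Scale invariance

Fix $\lambda=1+1/k$ with $k$ a positive integer. We claim that for $P=O(N^2)$, as $t\to0$,

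$$|J_{t/\lambda}(\lambda P)-J_t(P)|\le P\,t\,o_t(1)+o(N^2). \tag{S14}$$

Draw a network $W^\circ$ from the prior, and an independent array $\zeta$ of uniform variables on $[0,1]$, one for each weight. Define two teachers, on the scales $\sigma=t$ and $\sigma=t/\lambda$. On scale $\sigma$, each weight is the $\zeta$-quantile of the Gaussian conditioned on the corresponding interval of $Z_\sigma(W^\circ)$. Both teachers have the prior law. We reveal $W^\circ$, so that $\zeta$ is their common unknown.

Let $\zeta'$ be a conditionally independent copy of $\zeta$, given $W^\circ$ and any examples from the two teachers. Put $\sigma_l=\sigma^{2^{L-l}}$. The Gaussian density is nearly constant on a short interval, so the weights on scale $\sigma$ differ by

$$\Delta W^l_{ij}=\sigma_l\big[\zeta^l_{ij}-\zeta'^l_{ij}+O\big(\sigma_l(1+|W^{\circ l}_{ij}|)\big)\big].$$

Put $v_{(l,i)}=\theta_{(l,i)}/\sigma_l$. By Eq. (S7), these numbers are at most $C_L$ w.h.p.

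Write $a_{(l,i)}=w^l_iB^l$, where the matrix $B^l$ depends only on the lower layers. By Eq. (S2), $B^l$ and $B'^l$ are within $C_L\sigma_l^2$ of their value $B^{\circ l}$ at $W^\circ$. In the middle term of Eq. (S6), only the diagonal of layer $l-1$ contributes at order $\sigma_l^2$, by Eqs. (S4) and (S5). Dividing Eq. (S6) by $\sigma_l^2$, we find, uniformly in $i$,

$$v_{(l,i)}^2=\frac1N\big\|(\zeta^l_i-\zeta'^l_i)B^{\circ l}\big\|^2+2\kappa^2\sum_j(w^{\circ l}_{ij})^2v_{(l-1,j)}+O(C_Lt)+o(1).$$

The first term is absent for $l=L$, and the second for $l=1$.

Apart from its errors, this recursion does not involve $\sigma$. By induction, the two values of $v_{\rm out}$ differ by $o_t(1)+o(1)$. By Eq. (S5), the disagreements on the two scales satisfy, w.h.p.,

$$\varepsilon^{(1)}=\lambda\varepsilon^{(2)}+t\,o_t(1)+o(1),\qquad\varepsilon^{(1)},\varepsilon^{(2)}\le C_Lt. \tag{S15}$$

Let $\mathcal J(P_1,P_2)$ be the entropy, given $W^\circ$ and the inputs, of $P_1$ labels from the first teacher and $P_2$ from the second. Then $\mathcal J(P,0)=J_t(P)$ and $\mathcal J(0,\lambda P)=J_{t/\lambda}(\lambda P)$. Its two increments $\Delta_1,\Delta_2$ lie in $[0,\log2]$ and decrease in both arguments.

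Average over independent shifts of $P_1$ and $P_2$, uniform in $\{1,\dots,N\}$. This changes $\mathcal J$ by $O(N)$. The averaged increments change by only $O(1/N)$ when an argument changes by one. Lemma 4 therefore applies to both kinds of label, for all but a vanishing fraction of shifts, uniformly in $P_1$ and $P_2$.

Since $G(\varepsilon)\sim\varepsilon/c_0$, Eq. (S15) gives

$$\Delta_1=\lambda\Delta_2+t\,o_t(1)+o(1)$$

for the averaged increments. Now repeatedly replace $k$ examples of the first kind by $k+1$ of the second. Summing over the $P/k$ steps proves Eq. (S14).

### 4. Proof of Theorem 2

Take $t=B/\alpha$, with $B$ a large constant. Apply Eq. (S11) at $(t,P)$ and at $(t/\lambda,\lambda P)$. Equations (S1) and (S12)–(S14) give

$$N^{-2}(I_{\lambda P}-I_P)=d\log\lambda+O\big(\omega(C_L/B)\big)+o_\alpha(1)+o(1).$$

The left side does not involve $B$, so the $\omega$ term can be dropped. Use concavity on $[P/\lambda,P]$ and $[P,\lambda P]$, and let $\lambda\to1$. The predictive entropy given $\mathcal D_P$ is then $[d+o_\alpha(1)]/\alpha+o(1)$.

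By Eqs. (S11)–(S13), $J_t(P')-I_{P'}$ varies by at most $N^2[\omega(2C_L/B)+o(1)]$ for $P/2\le P'\le2P$. The same concavity argument shows that, for $P\le P'\le P+N$, the predictive entropy given $\mathcal F=(\mathcal D_{P'},Z_t)$ is

$$[d+o_B(1)+o_\alpha(1)]/\alpha+o(1).$$

Choose $P'$ in this range so that one more example lowers this entropy by at most $1/N$. Lemma 4 applies, and $\bar\varepsilon\le C_Lt$ w.h.p. At small $\varepsilon$ we have $G(\varepsilon)\sim\varepsilon/c_0$ and $\pi^{-1}\arccos\sqrt{\cos\pi\varepsilon}\sim\varepsilon/\sqrt2$. So the Gibbs and Bayes errors given $\mathcal F$ satisfy Eq. (5), up to $o_B(1)$.

It remains to remove the extra information. By Eq. (S10) and Jensen's inequality, passing from $\mathcal F$ to $\mathcal D_P$ changes $\mathbb E\varphi(m)$ by at most $\|\varphi''\|_\infty$ times the change in predictive entropy. That change is $[o_B(1)+o_\alpha(1)]/\alpha+o(1)$. For the Gibbs error take $\varphi=(1-m^2)/2$. For the Bayes error, approximate $(1-|m|)/2$ by a $C^2$ function to within $\delta(1-m^2)$. Let $B\to\infty$ and then $\delta\to0$. ∎

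## F. The Learning Curve at Large Depth

### 1. The potential

Put $\varepsilon_k=\tau^{\circ k}(\varepsilon)$. On $(0,1/2]$ we have $2\le\tau(\varepsilon)/\varepsilon^2\le\pi^2/4$. Hence the series in

$$U(\varepsilon)=\log\frac1\varepsilon-\sum_{k\ge0}2^{-k-1}\log\frac{\tau(\varepsilon_k)}{\varepsilon_k^2}$$

converges uniformly. Thus $U$ is continuous, $U(1/2)=0$, $U\circ\tau=2U$, and $U(\varepsilon)-\log(1/\varepsilon)$ has a finite limit at zero.

For $\varepsilon<1/2$ the iterates tend rapidly to zero, and differentiation gives

$$-\varepsilon U'(\varepsilon)=\prod_{k\ge0}\frac{\pi\varepsilon_k}2\cot\frac{\pi\varepsilon_k}2>0.$$

So $U$ has a continuous inverse, which we denote by $\varepsilon(u)$ for $u\ge0$.

The Gaussian comparison in Lemma 3, applied to the convex function $-\mathsf H(m)-m^2/2$, shows that $G$ is strictly increasing. The minimum in Eq. (7) is concave in $\gamma$. It is differentiable exactly when the minimizer is unique, and its derivative is then $G(\varepsilon_*)$. Uniqueness therefore fails for at most countably many $\gamma$.

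Since $\tau'(1/2)=\pi/2$, the relation $U\circ\tau=2U$ gives $U\asymp(1/2-\varepsilon)^{\log2/\log(\pi/2)}$ near $1/2$. Also $\log2-G(\varepsilon)\asymp\mathbb Em_\varepsilon^2=1-2\varepsilon$. These estimates, and those at $\varepsilon=0$, give the two asymptotic statements after Theorem 3.

### 2. The error is determined by the resolution

Put $n=2^LN^2$, $\ell=\lfloor L/2\rfloor$ and $\eta=\exp(-2^L/L^2)$. For $u\ge0$, let $Z(u)$ be the cell whose mesh in layer $l$ is the largest power of two not exceeding $\eta\exp(-2^{L-l}u)$. These partitions are nested, and Eq. (S1) gives

$$S(Z(u))=n\,[u+o_L(1)]. \tag{S16}$$

Revealing $Z(0)$ thus localizes the teacher at negligible cost.

**Lemma 5.** *Fix $u>0$. Suppose that $W$ and $W'$ each have the prior law and share $Z(0)$. The following hold w.h.p.*

*(a) If they share $Z(u)$, then $\varepsilon(W,W')\le\varepsilon(u)+o_L(1)$.*

*(b) If $N^{-1}\sum_i\|w^l_i-w'^l_i\|\ge\exp(-2^{L-l}u)$ for some $l\le\ell$, then $\varepsilon(W,W')\ge\varepsilon(u)-o_L(1)$.*

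*Proof.* We omit $o(1)$ terms. Let $v$ be the average of $\theta_\mu^2$ over layer $\ell$.

*Lower layers.* In case (a), Eq. (S7) gives $v\le C^L\exp(-2^{L-\ell+1}u)$.

For case (b), apply Eq. (S7) with $t_1=\eta$. It shows that every $\theta_\mu$ up to layer $\ell$ is $o_L(1)$. So Eq. (S9) holds there with $b=1$, without relabeling, and $\bar\theta_{l+1}\ge\chi\sqrt{\bar\theta_l}$. Equation (S8) then gives $N^{-1}\sum_i\|w^l_i-w'^l_i\|\le C^L\bar\theta_l$. Iterating from $l$ to $\ell$, we obtain

$$v\ge\bar\theta_\ell^2\ge C^{-L}\exp(-2^{L-\ell+1}u).$$

*Upper layers.* Let $q_k$ be the normalized trace of the $k$th diagonal block of $Q$, and put $\rho_l=\sum_{k<l}\lambda_{lk}q_k$. Then $\rho_{l+1}=\kappa^2\rho_l+\chi^2q_l$.

We have $\|A^{lk}-A'^{lk}\|\le C^L\eta$. Equation (S3) and property (R2) therefore give

$$\frac1N\sum_{\mu,\nu\text{ hidden}}|R_{\mu\nu}-\delta_{\mu\nu}\rho_{l(\mu)}|^3\le C^L\eta ,$$

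where $l(\mu)$ is the layer of $\mu$. The kernel $K$ is Hölder continuous with exponent $1/2$, and $|K(\rho)|\le|\rho|^3$. Hence

$$\frac1N\sum_{\mu,\nu\text{ hidden}}|Q_{\mu\nu}-\delta_{\mu\nu}K(\rho_{l(\mu)})|\le C^L\eta^{1/6}. \tag{S17}$$

Up to errors $O(\eta^{1/20})$, it follows that $\rho_\ell=1-v/2$ and $\rho_{l+1}=T(\rho_l)$.

The correlation of the output fields equals $\rho_L$ to the same accuracy. Indeed, let $r_\nu$ be the sum of the absolute row and column sums of the error matrix in Eq. (S17). These numbers are bounded. The contribution of that matrix to Eq. (S3) at the output is at most

$$\sum_\nu a_{{\rm out},\nu}^2\,r_\nu\le\Big(\sum_\nu a_{{\rm out},\nu}^4\Big)^{1/2}\Big(\sum_\nu r_\nu^2\Big)^{1/2}\le C^L\eta^{1/12},$$

by (R3).

The map $T$ is also Hölder continuous with exponent $1/2$. After $L-\ell+1$ iterations, the accumulated error is at most $C\eta^{2^{-(L-\ell+1)}/20}=o_L(1)$. In the variable $(1-\rho)/2$, the map $T$ is the inverse of $\tau$. Therefore $\varepsilon(W,W')=\varepsilon'+o_L(1)$, where

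$$U(\varepsilon')=2^{-(L-\ell+1)}\,U(v/4)=2^{-(L-\ell+1)}\big[\log(1/v)+O(1)\big].$$

The two bounds on $v$ finish the proof. ∎

### 3. Upper bound on the information

Put $F(u)=u+\gamma G(\varepsilon(u))$. We use the standard covering bound [5]

$$I_P\le S(Z(u))+P\,S(y\mid x,Z(u)).$$

Equation (S16) and Lemmas 3 and 5(a) give $I_P/n\le F(u)+o_L(1)$ for every $u>0$. By continuity,

$$I_P/n\le\min F+o_L(1). \tag{S18}$$

### 4. Lower bound on the information

We reveal finer and finer cells, and stop at the first one that the data do not determine.

Fix a small $\delta>0$. Put $u_j=j\delta$ and $Z_j=Z(u_j)$ for $0\le j\le j_*=\lceil(\gamma+1)/\delta\rceil$. Define three random variables:

- $V_j$ is the prior probability, within the teacher's cell $Z_j$, of fitting the data.
- $p_j$ is the prior probability of the teacher's cell $Z_{j+1}$ given $Z_j$.
- $\pi_j$ is the probability of that cell given $Z_j$ and the data.

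Bayes' rule gives

$$\pi_j=p_jV_{j+1}/V_j . \tag{S19}$$

By Eq. (S16) and the law of large numbers, $-\log p_j=n[\delta+o_L(1)]$ in $L^1$.

Removing one example changes $\log V_j$ by the logarithm of the conditional probability of its label. This has second moment at most 2, because the label is binary. The Efron–Stein inequality, applied to the inputs at fixed teacher, gives

$$\mathbb E\operatorname{Var}(\log\pi_j\mid W)\le8P. \tag{S20}$$

Let $J$ be the first $j<j_*$ with $\mathbb E[-\log\pi_j\mid W]\ge n\delta^2$, and let $J=j_*$ if there is none. The index $J$ depends on the teacher but not on the data. Summing the logarithm of Eq. (S19) over $j<J$ gives

$$I_P\ge-\mathbb E\log V_0\ge n\big[(1-\delta)\,\mathbb Eu_J-o_L(1)\big]-\mathbb E\log V_J . \tag{S21}$$

The last term is a cross entropy, so it is at least the entropy of the labels given the inputs, $J$ and $Z_J$. By concavity, it is at least $P$ times the predictive entropy given

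$$\mathcal F=(\mathcal D_P,J,Z_J).$$

Let $W'$ be a conditionally independent copy of $W$ given $\mathcal F$. We claim that for large $L$, w.h.p. on the event $J=j<j_*$, the hypothesis of Lemma 5(b) holds with $u=u_{j+1}$.

Let $\mu_j$ be the posterior given the data and $Z_j$. Call a cell of level $j+1$ *light* if its $\mu_j$-mass is at most $e^{-n\delta^2/2}$. By Eq. (S20), the teacher's cell is light w.h.p. on $\{J=j\}$. By exchangeability, so is the cell of $W'$. The law of $W'$ is $\mu_j$ conditioned on $\{J=j\}$, and this event has $\mu_j$-mass at least $1/N$, except with probability at most $1/N$.

Now count the cells of level $j+1$ inside $Z_j$ that contain a network for which the hypothesis fails. In a layer $l\le\ell$, the grid indices differ from the teacher's by at most $3N^2/\eta$ in $\ell^1$ norm. This allows at most $(C/\eta)^{N^2}$ choices. In a layer $l>\ell$, there are at most $(2e^{2^{L-l}\delta})^{N^2}$ subcells in all. The total is $e^{n\,o_L(1)}$.

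The conditional probability that $W'$ falls in a light cell among these is at most $Ne^{n\,o_L(1)-n\delta^2/2}$. This tends to zero once $L$ is large, which proves the claim.

Put $\bar\varepsilon=\varepsilon(u_J+\delta)$ if $J<j_*$, and $\bar\varepsilon=0$ otherwise. Lemmas 5(b) and 3 give

$$\mathbb E\varphi\big(\mathbb E[y\mid x,\mathcal F]\big)\le\mathbb E\varphi(m_{\bar\varepsilon})+o_L(1) \tag{S22}$$

for every continuous convex $\varphi$. Take $\varphi=-\mathsf H$ and insert the result in Eq. (S21):

$$I_P/n\ge\mathbb E\big[(1-\delta)u_J+\gamma G(\bar\varepsilon)\big]-o_L(1). \tag{S23}$$

For $J<j_*$, the bracket is $F(u_J)-o_\delta(1)$. For $J=j_*$ and small $\delta$, it exceeds $\min F+1/2$, since $\min F\le\gamma\log2$. Letting $\delta\to0$ and using Eq. (S18) proves Eq. (7).

### 5. The generalization errors

Suppose that $F$ has a unique minimizer $u_*$, and put $\varepsilon_*=\varepsilon(u_*)$. Equations (S18) and (S23) force $u_J\to u_*$ in probability as $N\to\infty$, $L\to\infty$ and $\delta\to0$, in this order.

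Let $m=\mathbb E[y\mid x,\mathcal D_P]$. Jensen's inequality and Eq. (S22) give

$$\mathbb E\varphi(m)\le\mathbb E\varphi(m_{\varepsilon_*})+o_L(1)$$

for every continuous convex $\varphi$.

On the other hand, $I_P$ is concave in $P$, and its limit in Eq. (7) is differentiable at $\gamma$. Its increments therefore converge to the derivative, that is, $\mathbb E\,\mathsf H(m)\to G(\varepsilon_*)$.

Apply the last inequality to the two convex functions in Eq. (S10). The entropy terms cancel, and we obtain $\mathbb E\varphi(m)\to\mathbb E\varphi(m_{\varepsilon_*})$ for every $\varphi\in C^2$, hence for every continuous $\varphi$. The choices $\varphi=(1-m^2)/2$ and $\varphi=(1-|m|)/2$ give Eq. (8). This completes the proof of Theorem 3. ∎
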